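# A first-order penalty method for analytic bilevel problems: strong stationarity under MPCC-LICQ from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The KKT form of a bilevel problem is a mathematical program with complementarity constraints (MPCC). Under the linear independence condition MPCC-LICQ, the known guarantees for penalty methods are C-stationarity with first-order information and M-stationarity with second-order information. Both allow feasible descent directions. We prove strong stationarity, which does not, at feasible limits satisfying MPCC-LICQ in three settings. First, for analytic data it holds at every limit of second-order points of the quadratic penalty computed to accuracy $O(1/\rho)$. No strict complementarity is needed. Second, for analytic data it holds for a deterministic gradient method with a $C^2$ version of the penalty and a slow penalty update. This result concerns cluster points of the update iterates in bounded runs, for almost every starting point and initial step factor. Third, for smooth data it holds almost always for convergent runs with prescribed power-law parameters, if the limit is strictly complementary. The first result also removes strict complementarity from Scholtes' convergence theorem for analytic data.

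**Key Words:** Bilevel optimization; Complementarity constraints; Penalty method; Trust-region; Strong stationarity; Curve selection.

**MSC 2010:** 90C30, 90C33, 65K05, 32B20.

## 1 Introduction

In a bilevel problem a leader chooses $x$, and a follower answers with a solution $y$ of a second optimization problem. We consider the optimistic form

$$
\min_{x,y} f_u(x,y)\quad\text{subject to}\quad g_u(x,y)\le 0,\quad y\in\arg\min_{y'}\{f_l(x,y'):g_l(x,y')\le 0\}. \tag{1.1}
$$

Replace the follower's problem by its Karush-Kuhn-Tucker (KKT) conditions. Put $w=(x,y,\lambda)\in\mathbb R^N$, $f=f_u$, $g=g_u$, $h=\nabla_yf_l+\nabla_yg_l\,\lambda$, $a=\lambda$ and $b=-g_l$. The result is the MPCC

$$
\min_w f(w)\quad\text{subject to}\quad h(w)=0,\quad g(w)\le0,\quad a(w)\ge0,\quad b(w)\ge0,\quad a_i(w)b_i(w)=0\ \text{ for all } i. \tag{1.2}
$$

The convergence analysis below applies to any problem of the form (1.2).

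Collect the constraint functions in $P=(h,(a_ib_i),g,-a,-b)$, and let $E$ and $I$ index the equalities and the inequalities. Following Dennis, El-Alem and Williamson [8], let $Z(w)$ be the 0-1 diagonal matrix that selects the equalities and the inequalities with $P_j(w)\ge0$. We use the penalty function

$$
\ell(w;\rho)=f(w)+\frac\rho2\sum_{j\in E}P_j(w)^2+\frac1\rho\sum_{j\in I}\psi(\rho P_j(w)),\qquad\rho\ge1, \tag{1.3}
$$

with two choices of $\psi$. The choice $\psi_0(t)=\frac12t_+^2$ gives $f+\frac\rho2\|ZP\|^2$. The choice $\psi_1$ is the $C^2$ function with $\psi_1(t)=0$ for $t\le0$ and $\psi_1''(t)=\min\{t,1\}$ for $t\ge0$. It replaces the jump in $Z$ by a ramp of width $1/\rho$. Both choices satisfy $t_+-\frac12\le\psi'(t)\le t_+$.

El-Sobky and Abo-Elnaga [9] proposed to solve (1.1) by applying a trust-region method to $f+\frac\rho2\|ZP\|^2$. When $\rho$ tends to infinity, their analysis leads to Fritz John points, feasible or not. However, every feasible point of (1.2) is a Fritz John point as soon as there is one complementarity pair [22]. So it remains to be decided whether this simple penalty finds points without feasible first-order descent directions. Under MPCC-LICQ these are exactly the strongly stationary points [22].

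The known results stop short of this. Under MPCC-LICQ, first-order augmented Lagrangian methods give C-stationary limits, and strong stationarity follows if a dual sequence happens to be bounded [13]. The second-order method of [3] gives M-stationary limits. For the relaxation of Scholtes [23] and the penalty method of Hu and Ralph [12], strong stationarity is obtained from second-order conditions together with a nondegeneracy assumption, such as upper level strict complementarity. C-stationarity is also the guarantee stated for the recent penalty code [21]. Methods that reach B-stationary points work explicitly with the branches of the feasible set; see [5], [11], [19].

We prove three results. Each concerns feasible limits at which MPCC-LICQ holds.

1. Let the data be analytic. If $\nabla\ell$ and the negative part of $\nabla^2\ell$ are $O(1/\rho)$ along a convergent sequence with $\rho\to\infty$, then the multiplier estimates are bounded and the limit is strongly stationary (Theorem 3.1). This is false for $C^\infty$ data, and false for the accuracy $O(\rho^{-p})$ with any $p<1$.

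2. Let the data be analytic and $\psi=\psi_1$. Consider the gradient method that doubles $\rho$ only after its iterates have stalled for a long time. For almost every initial step factor and starting point, if the iterates are bounded, then such limits of the doubling points are strongly stationary (Theorem 3.2). The method uses no second derivatives of $f$ or $P$, no noise, and no choice of branches.

3. Let the data be smooth, and let the penalty parameters and steps follow prescribed power laws. For almost every initial step factor and starting point, a strictly complementary limit of the whole sequence is strongly stationary (Theorem 3.3). Here strict complementarity cannot be omitted.

The example $f=-a-b$ shows the mechanism. The origin is C-stationary, and the critical points $a=b=\rho^{-1/3}$ of $\ell$ converge to it. But $\ell$ has a maximum at each of these points along the hyperbola $ab=\text{const}$. When some multipliers vanish, the hyperbola alone need not give negative curvature. The main new step, Lemma 3.4, builds a curve of negative curvature from the path along which the points approach their limit.

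Analyticity was used in the theory of augmented Lagrangian methods, for another purpose, in [2]. Avoidance of strict saddles of a fixed smooth function is proved in [15], and for vanishing steps in [20]. Those theorems do not apply here, since the function changes and its curvature diverges. We borrow from [14] the idea of bounding the width of the set of points trapped near a saddle. From [18] we borrow the use of a nonincreasing step factor with a generic initial value.

Section 2 states the algorithm and Section 3 contains the convergence theory. Section 4 applies it to Problem (1.1) and to Scholtes' relaxation, and gives examples. Section 5 closes the paper.

We write $\ell_k=\ell(w_k;\rho_k)$, $P_k=P(w_k)$ and so on, and $t_\pm=\max\{\pm t,0\}$. Norms are Euclidean, and null sets are Lebesgue null sets. The letters $c$ and $C$ denote positive constants. When $\psi=\psi_0$, the matrix $\nabla^2\ell$ is computed with $\psi_0''(0)=1$.

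## 2 Description of the Trust-Region Algorithm

The algorithm uses a linear model and, as in [10], a radius proportional to the norm of the gradient.

### 2.1 How to compute $s_k$

The radius contains an adaptive factor $\sigma_k$ and a factor $\theta_k$ that is fixed together with $\rho_k$.

**Algorithm 2.1** *(Trial step)*

Set $t_k=\sigma_k\theta_k$ and $\delta_k=t_k\|\nabla\ell_k\|$. Minimize $\nabla\ell_k^Ts$ subject to $\|s\|\le\delta_k$. This gives $s_k=-t_k\nabla\ell_k$.

### 2.2 How to test $s_k$ and update $\delta_k$

Let $Ared_k=\ell_k-\ell(w_k+s_k;\rho_k)$ and $Pred_k=-\nabla\ell_k^Ts_k$.

**Algorithm 2.2** *(Acceptance test)*

While $Ared_k<\frac12Pred_k$, halve $\sigma_k$ and recompute $s_k$. Then set $w_{k+1}=w_k+s_k$ and $\sigma_{k+1}=\sigma_k$.

### 2.3 How to update $\rho_k$

One of the following rules is used for the whole run.

**Algorithm 2.3** *(Penalty parameter)*

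*Waiting rule.* Take $\rho_0=1$ and $\theta_k=\rho_k^{-2}$. Group the iterations into consecutive blocks, on each of which $\rho_k$ is constant. A block that starts at iteration $K$ with parameter $\rho$ has $(K+1)\rho^4$ iterations. At its end, double $\rho$ if the sum of $\|s_k\|$ over the block is at most $\rho^{-4}$. In that case the point reached is called a *doubling point*.

*Prescribed rule.* Fix in advance a nondecreasing sequence $\rho_k\ge1$ and a sequence $\theta_k>0$ with

$$
\rho_k\to\infty,\qquad\theta_k\rho_k\to0,\qquad\sum_k\theta_k=\infty,\qquad\rho_{k+1}-\rho_k=o(\theta_k\rho_k^{4/3}). \tag{2.1}
$$

Conditions (2.1) hold for $\rho_k=(k+1)^p$ and $\theta_k=(k+1)^{-q}$ whenever $0<p<q\le1$.

**Algorithm 2.4** *(The complete method)*

Step 0. Choose $w_0\in\mathbb R^N$ and $\sigma_0>0$. Set $k=0$.

Step 1. Obtain $\rho_k$ and $\theta_k$ from Algorithm 2.3.

Step 2. Compute $w_{k+1}$ by Algorithms 2.1 and 2.2.

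Step 3. Increase $k$ by one and return to Step 1.

## 3 Convergence Analysis

### 3.1 Assumptions

The first assumption below is always in force. The second is used only where it is stated.

[$S_1$] The functions $f,h,g,a,b$ are $C^\infty$ on $\mathbb R^N$.

[$S_2$] These functions are real analytic.

Let $w_*$ be feasible for (1.2). A component of $h$, $g$, $a$ or $b$ is *active* if it vanishes at $w_*$. The pair $(a_i,b_i)$ is *biactive* if both members are active, and *single* otherwise.

**Definition 3.1** MPCC-LICQ holds at $w_*$ if the gradients of the active components of $h,g,a,b$ are linearly independent.

**Definition 3.2** The point $w_*$ is *weakly stationary* if

$$
\nabla f+\nabla h\,\mu^h+\nabla g\,\mu^g-\nabla a\,\alpha-\nabla b\,\beta=0\quad\text{at }w_*,
$$

where $\mu^g\ge0$ and the multipliers of inactive components are zero. Such a point is:

- *C-stationary* if $\alpha_i\beta_i\ge0$ for all biactive pairs;
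- *M-stationary* if each biactive pair has $\alpha_i\beta_i=0$ or $\alpha_i,\beta_i>0$;
- *strongly stationary* if $\alpha_i,\beta_i\ge0$ for all biactive pairs.

**Definition 3.3** Let $w_*$ be weakly stationary and satisfy MPCC-LICQ. It is *strictly complementary* if $\alpha_i\beta_i\ne0$ for all biactive pairs and $\mu^g_j>0$ for all active $g_j$. Its *reduced Hessian* is the Hessian at $w_*$ of the restriction of $f$ to the manifold on which all active components vanish.

Under MPCC-LICQ we complete the active components, by affine functions, to a chart $z=(z_1,\dots,z_N)$ with $z(w_*)=0$. The active components are the *constraint coordinates* and the others are *free*. Put $d=\nabla_zf(0)$. Weak stationarity means that $d_j=0$ for the free coordinates and $d_j\le0$ for those that come from $g$. The multipliers $\alpha_i$ and $\beta_i$ are the corresponding entries of $d$.

Since (1.2) and (1.3) are symmetric in $a_i$ and $b_i$, we call the active member of a single pair $a_i$. Near $w_*$ we then have

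$$
\frac{\partial\ell}{\partial z_j}=\frac{\partial f}{\partial z_j}+\pi_j+\rho\sum_{i\text{ single}}a_i^2b_i\frac{\partial b_i}{\partial z_j}, \tag{3.1}
$$

where

$$
\pi_j=\begin{cases}\rho z_j&\text{if }z_j\text{ comes from }h,\\ \psi'(\rho z_j)&\text{if }z_j\text{ comes from }g,\\ \rho a_ib_i^2-\psi'(-\rho a_i)&\text{if }z_j=a_i,\\ \rho a_i^2b_i-\psi'(-\rho b_i)&\text{if }z_j=b_i,\\ 0&\text{if }z_j\text{ is free.}\end{cases} \tag{3.2}
$$

In the third and fourth cases the two terms never have opposite signs, so $|\pi_j|$ bounds the size of each of them. We call the entries of $|h|$, $g_+$, $a_-$, $b_-$, and the numbers $|a_i|$ for single pairs, the *linear violations*.

**Lemma 3.1** *Let $w_*$ be feasible and satisfy MPCC-LICQ. Suppose that $w\to w_*$, $\rho\to\infty$ and $\nabla\ell(w;\rho)\to0$ along a sequence or a curve. Then the linear violations and the last term of (3.1) are $O(1/\rho)$, and $w_*$ is weakly stationary. If all $\rho a_ib_i$ are bounded, then $w_*$ is strongly stationary.*

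**Proof.** Let $A$ be the largest $|a_i|$ over the single pairs. For these pairs $b_i\ge c$, so (3.1) gives $\rho A\le C(1+\rho A^2)$. Since $A\to0$, the product $\rho A$ is bounded, and the last term of (3.1) is $O(1/\rho)$.

Hence $\pi\to-d$. By (3.2), this gives the bound on the linear violations and weak stationarity. If $\rho a_ib_i$ is bounded for a biactive pair, then $\rho a_ib_i^2\to0$, so $\alpha_i=\lim\psi'(-\rho a_i)\ge0$. In the same way $\beta_i\ge0$. ∎

### 3.2 Important lemmas

The first two lemmas concern the trust-region mechanism.

**Lemma 3.2** *For every ball there is $L$ such that, on the ball and for all $\rho\ge1$, the gradient $\nabla\ell$ is bounded by $L\rho$ and is $L\rho$-Lipschitz. If $\psi=\psi_1$, then $\nabla^2\ell$ is $L\rho^2$-Lipschitz there. In a run with bounded iterates, only finitely many trial steps are rejected.*

**Proof.** The estimates follow by differentiating (1.3). Under either rule $\theta_k\rho_k$ is bounded, so the trial points of a bounded run lie in a fixed ball. On that ball, $Ared_k\ge(1-\frac12t_kL\rho_k)Pred_k$. Thus no step is rejected once $\sigma_kL\sup_j\theta_j\rho_j\le1$. ∎

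**Lemma 3.3** *For almost every $\sigma_0>0$ the following holds. For every $k$ and every null set $A$, the set of $w_0$ with $w_k\in A$ is null.*

**Proof.** Fix $\rho$. The map $\nabla\ell(\cdot;\rho)$ is locally Lipschitz, hence differentiable almost everywhere. At each point of differentiability, $\det(I-t\nabla^2\ell)$ vanishes for finitely many $t$. By Fubini's theorem, for almost every $t$ the map $w\mapsto w-t\nabla\ell(w;\rho)$ has nonzero Jacobian almost everywhere. By the area formula, its preimages of null sets are null.

Only countably many pairs $(\theta,\rho)$ occur in the algorithm, and $t=2^{-r}\sigma_0\theta$ with an integer $r$. So for almost every $\sigma_0$ all the maps that can occur have this property. The point $w_k$ is the image of $w_0$ under one of their countably many finite compositions. ∎

We call such a value of $\sigma_0$ *regular*.

The next lemma is the key to the paper. Given an arc, we slide most coordinates along it. We freeze the very small ones, and we move each $a_i$ so that the product $a_ib_i$ stays fixed.

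**Lemma 3.4** *Let $f$ be analytic near $0\in\mathbb R^N$. Split the coordinates as $z=(a,v,u)$, where $a=(a_i)_{i\in D}$, and for each $i\in D$ let $b_i$ be one of the coordinates in $u$. Let $z(\tau)$ and $\varepsilon(\tau)$ be analytic near $\tau=0$, with $z(0)=0$, and let $\nu_i(\tau)$ be meromorphic there. Put $e_i=\nu_ia_ib_i$ and $\Gamma=\sum_{i\in D}e_i$. Suppose that, as $\tau\downarrow0$,*

$$
\varepsilon>0,\qquad0<a_i\le b_i,\qquad\nu_i\ge0,\qquad v=O(\varepsilon),
$$

$$
\frac{\partial f}{\partial a_i}(z(\tau))+\nu_ib_i=O(\varepsilon),\qquad\varepsilon+\sum_{i\in D}a_ib_i=o(\Gamma). \tag{3.3}
$$

*Define*

$$
\zeta_\tau(s)=\left(\Big(\frac{a_i(\tau)b_i(\tau)}{b_i(\tau e^s)}\Big)_{i\in D},\ v(\tau),\ u(\tau e^s)\right),\qquad\varphi_\tau(s)=f(\zeta_\tau(s)).
$$

*Then the first two derivatives at $s=0$ of the $j$-th coordinate of $\zeta_\tau$ are $O(|z_j(\tau)|)$. Moreover, if $\varphi_\tau'(0)=o(\Gamma)$, then $\varphi_\tau''(0)\le-\Gamma$ for all small $\tau>0$.*

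**Proof.** Write $\mathcal D=\tau\,d/d\tau$. A nonzero meromorphic germ $q$ of order $m$ satisfies

$$
\mathcal Dq=(m+o(1))q,\qquad\mathcal D^2q=(m^2+o(1))q. \tag{3.4}
$$

Applied to the coordinates of $u$ and to $1/b_i$, this proves the first claim.

By Taylor's formula,

$$
f(z)=f_0(u)+\sum_{i\in D}a_if_i(u)+R(z),
$$

where $R$ is a sum of analytic multiples of the products $a_ia_j$ and of the coordinates of $v$. By the first claim, the first two derivatives of $R\circ\zeta_\tau$ at $0$ are $O(\|a\|^2+\varepsilon)$. This is $o(\Gamma)$, because $a_i^2\le a_ib_i$.

Put $F(\tau)=f_0(u(\tau))$ and $q_i(\tau)=f_i(u(\tau))/b_i(\tau)$. Then

$$
\varphi_\tau(s)=F(\tau e^s)+\sum_{i\in D}a_i(\tau)b_i(\tau)\,q_i(\tau e^s)+R(\zeta_\tau(s)).
$$

We have $\partial f/\partial a_i=f_i(u)+O(\|a\|+\varepsilon)$. Multiplying the first relation of (3.3) by $a_i$ therefore gives

$$
a_ib_iq_i=-e_i+o(\Gamma). \tag{3.5}
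$$

Each ratio $e_i/\Gamma$ has a limit in $[0,1]$. Let $D'$ be the set of indices for which this limit is positive, so that $\sum_{D'}e_i=(1+o(1))\Gamma$. There are two cases.

i) If $i\notin D'$, then (3.4) and (3.5) show that $a_ib_i\mathcal Dq_i$ and $a_ib_i\mathcal D^2q_i$ are $o(\Gamma)$.

ii) If $i\in D'$, then $q_i=-(1+o(1))\nu_i$ by (3.5), and $\nu_i=e_i/(a_ib_i)\to\infty$ by (3.3). So $q_i$ has a pole of some order $m_i\ge1$.

Using (3.4) again, we obtain

$$
\varphi_\tau'(0)=\mathcal DF+\sum_{i\in D'}m_ie_i+o(\Gamma),\qquad\varphi_\tau''(0)=\mathcal D^2F-\sum_{i\in D'}m_i^2e_i+o(\Gamma).
$$

Suppose that $\varphi_\tau'(0)=o(\Gamma)$. Then $\mathcal DF\le-(1+o(1))\Gamma$. The function $\mathcal DF$ is analytic and vanishes at $0$, so it has an order $p\ge1$. Hence

$$
\mathcal D^2F=(p+o(1))\mathcal DF\le-(1+o(1))\Gamma .
$$

It follows that $\varphi_\tau''(0)\le-(2+o(1))\Gamma$. ∎

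### 3.3 Convergence of approximate second-order points

We use the curve selection lemma [17]: if a point lies in the closure of a semianalytic set, then there is an analytic arc that starts at the point and lies in the set for all small $\tau>0$.

**Theorem 3.1** *Assume $S_2$, and let $\psi$ be $\psi_0$ or $\psi_1$. Let $\rho_k\to\infty$, and let $w_k$ be any points with*

$$
\|\nabla\ell(w_k;\rho_k)\|\le\frac C{\rho_k},\qquad\nabla^2\ell(w_k;\rho_k)\succeq-\frac C{\rho_k}I. \tag{3.6}
$$

*Suppose that $w_k\to w_*$, where $w_*$ is feasible and satisfies MPCC-LICQ. Then $\rho_k\|Z_kP_k\|$ is bounded, $w_*$ is strongly stationary, and its reduced Hessian is positive semidefinite.*

**Proof.** By Lemma 3.1, the first two conclusions follow if all the numbers $\rho_ka_i(w_k)b_i(w_k)$ are bounded. Suppose that they are not. Consider the set of $(w,\varepsilon,\vartheta)$ such that

- $\varepsilon>0$ and $\vartheta>0$,
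- (3.6) holds at $w$ with $\rho=1/\varepsilon$,
- $\vartheta\sum_i(a_ib_i)^2\ge\varepsilon^2$.

Its closure contains $(w_*,0,0)$. The set is semianalytic. Indeed, $\varepsilon^2\ell(w;1/\varepsilon)$ is given by an analytic function of $(w,\varepsilon)$ on each of the pieces cut out by the signs of $P_j$ and $P_j-\varepsilon$, and semidefiniteness is a condition on principal minors.

Curve selection gives an analytic arc $(w(\tau),\varepsilon(\tau))$ that starts at $(w_*,0)$. Along it, (3.6) holds, and the functions $\nu_i=a_ib_i/\varepsilon$ satisfy $\sum\nu_i^2\to\infty$.

Let $D$ be the nonempty set of indices with $|\nu_i|\to\infty$. The other $\nu_i$ are meromorphic and do not tend to infinity, so they are bounded. By Lemma 3.1, all pairs in $D$ are biactive. For $i\in D$ both $|a_i|/\varepsilon$ and $|b_i|/\varepsilon$ tend to infinity, while the negative parts of $a_i$ and $b_i$ are $O(\varepsilon)$. So both members are positive, and we name them so that $a_i\le b_i$.

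Let $v$ consist of the coordinates that are $O(\varepsilon)$ along the arc. Let $u$ consist of all other coordinates except the $a_i$ with $i\in D$. The first relation of (3.3) follows from (3.1), (3.6) and Lemma 3.1. The second holds because

$$
\Gamma=\varepsilon\sum_{i\in D}\nu_i^2,\qquad\sum_{i\in D}a_ib_i=\varepsilon\sum_{i\in D}\nu_i .
$$

So Lemma 3.4 applies. We examine the penalty terms along $\zeta_\tau$ near $s=0$.

- The terms of $h$ are constant, because these coordinates belong to $v$.
- The product terms with $i\in D$ are constant by construction.
- Each $\psi$-term is constant. Its constraint function either is a coordinate in $v$ or, by Lemma 3.1, is strictly negative.
- Each product term with $i\notin D$ equals $\frac12\varepsilon\nu_i^2=O(\varepsilon)$ at $s=0$. Its first two derivatives are also $O(\varepsilon)$, by the first claim of Lemma 3.4 and because $b_i\ge c$ for single pairs.

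Thus the first two derivatives of $\ell\circ\zeta_\tau$ and of $\varphi_\tau$ differ by $O(\varepsilon)$ at $0$. The curve $\zeta_\tau$ has bounded first and second derivatives there, so (3.6) gives

$$
\varphi_\tau'(0)=O(\varepsilon),\qquad\varphi_\tau''(0)\ge-C'\varepsilon .
$$

The chain rule is valid also for $\psi_0$, since the argument of any $\psi$-term at a kink is constant along the curve. As $\varepsilon=o(\Gamma)$, this contradicts Lemma 3.4.

Finally, passing to the chart changes $\nabla^2\ell$ by a congruence and a term $O(\|\nabla\ell\|)$. The block of $\nabla_z^2\ell$ on the free coordinates differs from that of $\nabla_z^2f$ by $O(1/\rho)$. So (3.6) gives the last conclusion in the limit. ∎

The theorem does not depend on how the points $w_k$ are computed. For example, it applies from every starting point to a second-order trust-region method that is run on $\ell(\cdot;\rho_k)$ until (3.6) holds. We now show that gradients alone are almost always enough.

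### 3.4 Convergence when $\rho_k$ follows the waiting rule

In this subsection $\psi=\psi_1$.

**Lemma 3.5** *Assume $S_2$. In a bounded run with the waiting rule, $\rho_k\to\infty$. All but finitely many doubling points satisfy $\|\nabla\ell(\cdot;\rho)\|\le1/\rho$, where $\rho$ is the parameter of the block just ended.*

**Proof.** By Lemma 3.2, $\sigma_k$ is eventually a constant $\sigma$. Suppose that $\rho_k$ is eventually a constant $\rho$. Then $t_k$ is eventually a constant $t$, and

$$
\ell_k-\ell_{k+1}\ge\frac{\|s_k\|^2}{2t},\qquad\|\nabla\ell_{k+1}\|\le\Big(\frac1t+L\rho\Big)\|s_k\| .
$$

The function $\ell(\cdot;\rho)$ is continuous and subanalytic, so it has the Kurdyka-Łojasiewicz property [6]. For such a function, a bounded sequence satisfying these two inequalities has $\sum\|s_k\|<\infty$ [4, Theorem 2.9]. Hence some later block ends with a doubling, which is a contradiction.

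A block that ends with a doubling contains a step of length at most $\rho^{-8}$. At that step $\|\nabla\ell_k\|\le\rho^{-6}/\sigma$. So the norm of the gradient at the doubling point is at most $\rho^{-6}/\sigma+L\rho^{-3}$, which is below $1/\rho$ for large $\rho$. ∎

**Lemma 3.6** *Fix $\rho$, and let $U$ be a ball of radius at most $2$. Let $H$ be symmetric, with least eigenvalue at most $-\epsilon<0$. Suppose that $\|\nabla^2\ell-H\|\le\epsilon/(8N)$ on $U$ and that $0<t\|H\|\le1$. Then the points of $U$ whose first $n$ images under $w\mapsto w-t\nabla\ell(w;\rho)$ lie in $U$ form a set of measure at most $4^N(1+t\epsilon/2)^{-n}$.*

**Proof.** Put $\gamma=\epsilon/(4N)$ and divide $(-\epsilon,-\epsilon/2)$ into $N$ open intervals of length $2\gamma$. One of them contains no eigenvalue of $H$. Let $-\mu$ be its midpoint, and let $\Pi$ be the spectral projector for the eigenvalues below $-\mu$. Define

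$$
V(\Delta)=\|\Pi\Delta\|-\|(I-\Pi)\Delta\| .
$$

If $\Delta$ is the difference of two points of $U$, then the difference $\Delta^+$ of their images is within $\frac12t\gamma\|\Delta\|$ of $(I-tH)\Delta$. Therefore

$$
V(\Delta^+)\ge(1+t\mu+t\gamma)\|\Pi\Delta\|-(1+t\mu-t\gamma)\|(I-\Pi)\Delta\|-t\gamma\|\Delta\|\ge(1+t\mu)V(\Delta).
$$

Fix a direction in the range of $\Pi$. If two points of the set differ by a vector $\Delta$ in this direction, then $(1+t\mu)^n\|\Delta\|\le4$. Since $\mu\ge\epsilon/2$, Fubini's theorem gives the bound. ∎

**Theorem 3.2** *Assume $S_2$, and run Algorithm 2.4 with $\psi=\psi_1$ and the waiting rule. For almost every $\sigma_0>0$ there is a null set of starting points outside which the following holds. If the iterates are bounded, then there are infinitely many doubling points, and each of their cluster points is stationary for $\|ZP\|^2$. Each feasible cluster point of the doubling points that satisfies MPCC-LICQ is strongly stationary and has a positive semidefinite reduced Hessian.*

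**Proof.** Let $\sigma_0$ be regular. Call a block with parameter $\rho$ *bad* if it ends at a doubling point where $\nabla^2\ell(\cdot;\rho)$ has an eigenvalue below $-1/\rho$. We show that the bounded runs with infinitely many bad blocks start in a null set.

Let block $i=0,1,\dots$ start at iteration $K_i$. Since $K_{i+1}+1\ge2(K_i+1)$, its parameter satisfies

$$
\rho\le2^i\le K_i+1. \tag{3.7}
$$

By Lemmas 3.2 and 3.5, the bounded runs fall into countably many classes, in each of which the following are fixed:

- a ball $\Omega$ about the origin, of integer radius, that contains the iterates;
- the final value $\sigma$ of $\sigma_k$;
- a block index $i_0$, its first iteration $k_0$ and its parameter, such that no step is rejected from $k_0$ on.

Let $L$ be the constant of Lemma 3.2 for $\Omega$ with its radius increased by $2$. We may take $i_0$ so large that the parameter of block $i_0$, and hence every later one, satisfies

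$$
\rho\ge\max\{2\sigma L,\ 32NL,\ \sigma,\ (20N+4)/\sigma\}. \tag{3.8}
$$

Fix a class and an index $i\ge i_0$. There are at most $2^i$ possible sequences of decisions, to double or not, in the blocks $i_0,\dots,i-1$. Fix one of them. It determines $K=K_i$, the parameter $\rho$ of block $i$, and all maps applied from iteration $k_0$ to the end of that block.

Cover $\Omega$ by at most $C\rho^{4N}$ balls of radius $\rho^{-4}$ centered in $\Omega$. Suppose that block $i$ is bad. Its end point lies in one of these balls, so all its iterates lie in the concentric ball $U$ of radius $2\rho^{-4}$. The ball $U$ contains a point where $\nabla^2\ell$ has an eigenvalue below $-1/\rho$. On $U$ the Hessian varies by at most $4L\rho^{-2}\le1/(8N\rho)$.

Apply Lemma 3.6 to each such ball, with $\epsilon=1/\rho$, $t=\sigma\rho^{-2}$ and $n=(K+1)\rho^4$. It follows that $w_K$ lies in a set of measure at most

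$$
C\rho^{4N}\exp\big(-\sigma\rho(K+1)/4\big).
$$

By (3.8), each map applied from $k_0$ on is injective on $\Omega$ and has a $2$-Lipschitz inverse. So the corresponding points $w_{k_0}$ lie in a set of measure at most

$$
C\,2^{NK}\rho^{4N}e^{-\sigma\rho(K+1)/4}\le Ce^{(5N-\sigma\rho/4)(K+1)}\le Ce^{-2^i},
$$

where (3.7) and (3.8) were used.

Now add these bounds over the sequences of decisions. Since $\sum_i2^ie^{-2^i}<\infty$, the Borel-Cantelli lemma shows that the points $w_{k_0}$ that lead to infinitely many bad blocks form a null set. Lemma 3.3 and a countable union over the classes prove the claim.

In every other bounded run, all but finitely many doubling points satisfy (3.6) with $C=1$, by Lemma 3.5. On bounded sets, $\nabla\ell/\rho$ converges uniformly to the gradient of $\frac12\|ZP\|^2$. So this gradient vanishes at every cluster point of the doubling points. Theorem 3.1, applied to convergent subsequences, gives the remaining conclusions. ∎

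### 3.5 Convergence when $\rho_k$ is prescribed

Here $\psi$ is $\psi_0$ or $\psi_1$, analyticity is not needed, and no subproblem is solved to any accuracy. In a convergent run, Lemma 3.2 shows that $t_k$ is eventually a constant multiple of $\theta_k$. So (2.1) holds with $t_k$ in place of $\theta_k$. We begin with a lemma on sequences.

**Lemma 3.7** *Let $t_k>0$, and let $r_k>0$ be nonincreasing, with $\sum t_k=\infty$, $t_k=o(r_k)$ and $r_k-r_{k+1}=o(t_k)$. Let the numbers $W_k$ be bounded below, let $\gamma_k\ge0$, and let $v_k$ be vectors such that*

$$
W_{k+1}-W_k\le-ct_k\gamma_k^2+o(t_k),\qquad\|v_{k+1}-v_k\|\le Ct_k\gamma_k+o(t_k). \tag{3.9}
$$

*Suppose that $(v_k,W_k)/r_k$ tends to a fixed limit $(\xi,\omega)$ along every subsequence on which $\gamma_k\to0$. Then $v_k/r_k\to\xi$.*

**Proof.** The numbers $X_k=W_k-\omega r_k$ also satisfy the first inequality of (3.9). Fix $\eta>0$. By hypothesis, $\gamma_k$ is bounded away from zero on the large indices with $|X_k|>\eta r_k$. At these indices $X_{k+1}\le X_k-c't_k$ for some $c'>0$.

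If $X_k<-\eta r_k$ at a large index, then this persists and $X_k\to-\infty$, which is impossible. For the same reason $X_k>\eta r_k$ cannot hold for all large $k$. Moreover, for large $k$ the inequality $X_k\le2\eta r_k$ implies $X_{k+1}\le2\eta r_{k+1}$. When $X_k\le\eta r_k$ this follows from $t_k=o(r_k)$, and otherwise from $r_k-r_{k+1}=o(t_k)$. Hence $X_k=o(r_k)$.

Given $k$, let $k'$ be the first index with $\sum_{k\le j<k'}t_j\ge r_k$. For large $k$ this sum is at most $2r_k$, and $r_j/r_k\to1$ uniformly for $k\le j\le k'$. Summing the inequality for $X_j$ gives

$$
\sum_{k\le j<k'}t_j\gamma_j^2=o(r_k).
$$

So there is an index $j=j(k)$ in this range with $\gamma_j\to0$. By (3.9) and the Cauchy-Schwarz inequality, $\|v_j-v_k\|=o(r_k)$. Since $v_j/r_j\to\xi$, the result follows. ∎

Let $w_*$ be weakly stationary and strictly complementary, with $\alpha_i\beta_i>0$ for all biactive pairs. Call a biactive pair and its two coordinates *soft* if $\alpha_i,\beta_i<0$. Call all other constraint coordinates *stiff*. Define numbers $\xi_j$ for the constraint coordinates by

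$$
\begin{array}{ll}
\xi_j=-d_j&\text{if }z_j\text{ comes from }h,\\
\psi'(\xi_j)=-d_j&\text{if }z_j\text{ comes from }g,\\
b_i(w_*)^2\xi_j-\psi'(-\xi_j)=-d_j&\text{if }z_j=a_i\text{ in a single pair},\\
\psi'(-\xi_j)=d_j&\text{if }z_j\text{ is stiff and in a biactive pair},\\
\xi_j\xi_l^2=-\alpha_i,\quad\xi_j^2\xi_l=-\beta_i&\text{if }(z_j,z_l)=(a_i,b_i)\text{ is soft.}
\end{array} \tag{3.10}
$$

The solution is unique and depends continuously on the multipliers and on $b(w_*)$. It is positive in the second and fifth cases and negative in the fourth.

**Lemma 3.8** *Suppose that a run with the prescribed rule converges to a feasible point $w_*$ satisfying MPCC-LICQ. Then $w_*$ is weakly stationary. If it is strictly complementary, then $\alpha_i\beta_i>0$ for all biactive pairs, and*

$$
\rho_k^{1/3}z_j(w_k)\to\xi_j\quad(z_j\text{ soft}),\qquad\rho_kz_j(w_k)\to\xi_j\quad(z_j\text{ stiff}). \tag{3.11}
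$$

**Proof.** Near $w_*$, form $W(z;\rho)$ from $\ell$ by replacing $f$ with $d^Tz$, and replacing $b_i$ with $b_i(w_*)$ in each single pair. Then $W$ is a sum of functions of one coordinate or of one biactive pair. Its gradient is $d+\pi$, with the same replacement made in (3.2). Put $z^k=z(w_k)$, $W_k=W(z^k;\rho_k)$ and $\gamma_k=\|\nabla W(z^k;\rho_k)\|$.

At a point where $\|\nabla W(\cdot;\rho)\|=\gamma$, formula (3.2) bounds the linear violations by $C(1+\gamma)/\rho$. For biactive pairs it also gives $\rho^2|a_ib_i|^3\le C(1+\gamma)^2$. The derivative of $W$ with respect to the parameter is at most a constant times the sum of the squares of these violations and products. Hence, at such a point,

$$
W(z;\rho')-W(z;\rho)\le C(\rho'-\rho)\rho^{-4/3}(1+\gamma)^2\qquad(\rho'\ge\rho). \tag{3.12}
$$

The bound on the linear violations and (3.1) show that $\nabla_z\ell=\nabla W+o(1+\gamma_k)$ at $z^k$. Let $J_*$ be the Jacobian of the chart at $w_*$, and put $G=J_*J_*^T\succ0$. Then

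$$
z^{k+1}-z^k=-t_k\big(G\,\nabla W(z^k;\rho_k)+o(1+\gamma_k)\big). \tag{3.13}
$$

The gradient of $W(\cdot;\rho_k)$ is $C\rho_k$-Lipschitz, and $t_k\rho_k\to0$. So the step changes $W(\cdot;\rho_k)$ by at most $-2ct_k\gamma_k^2+o(t_k)$, and the gradient at $z^{k+1}$ is $O(1+\gamma_k)$. By (3.12) and (2.1), the change of parameter then adds $o(t_k)(1+\gamma_k^2)$. This proves (3.9), where $v_k$ is the vector of constraint coordinates.

Since $W_k$ is bounded below, $\gamma_k\to0$ along some subsequence. By Lemma 3.1, $w_*$ is weakly stationary. In particular, $W$ does not depend on the free coordinates.

Now assume strict complementarity, and consider any subsequence with $\gamma_k\to0$. Suppose that $\alpha_i>0$ for a biactive pair. Then (3.2) gives $a_i<0$ and $a_i=O(1/\rho)$. Hence $\rho a_i^2b_i\to0$ and $\beta_i=\lim\psi'(-\rho b_i)\ge0$. By symmetry, and since both multipliers are nonzero, $\alpha_i\beta_i>0$ for every biactive pair.

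In a soft pair both members are positive, with $\rho a_ib_i^2\to-\alpha_i$ and $\rho a_i^2b_i\to-\beta_i$. Together with $\pi\to-d$ for the stiff coordinates, this proves (3.11) along the subsequence. Thus $\rho_k^{1/3}(v_k,W_k)$ has a limit that does not depend on the subsequence. Lemma 3.7 with $r_k=\rho_k^{-1/3}$ now gives the soft part of (3.11) for the whole sequence.

It follows that the soft components of $\nabla W(z^k;\rho_k)$ tend to zero. So (3.13) holds for the stiff coordinates alone, with the stiff part of $W$ and the corresponding principal block of $G$. The argument above gives (3.9) for that part. Lemma 3.7 with $r_k=1/\rho_k$ then gives the stiff part of (3.11). ∎

Call a feasible point $w_*$ *repelling* if it has the following properties:

- it satisfies MPCC-LICQ, and is weakly stationary and strictly complementary, with $\alpha_i\beta_i>0$ for all biactive pairs;
- it has a soft pair, or its reduced Hessian has a negative eigenvalue.

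For $\chi>0$, define in its chart the boxes

$$
T_k=\big\{z:\ \|z\|_\infty\le\chi,\ \ |\rho_k^{1/3}z_j-\xi_j|\le\chi\ (z_j\text{ soft}),\ \ |\rho_kz_j-\xi_j|\le\chi\ (z_j\text{ stiff})\big\}.
$$

**Lemma 3.9** *Let $w_*$ be repelling, and let $t_k=\sigma\theta_k$ with a fixed $\sigma>0$. There is $\chi>0$ such that the following holds for all large $k_0$. The points $w_{k_0}$ for which the sequence $w_{k+1}=w_k-t_k\nabla\ell_k$ satisfies $z(w_k)\in T_k$ for all $k\ge k_0$ form a null set.*

**Proof.** Throughout, $\chi$ is small, $k$ is large, and the constants do not depend on $\chi$ or $k$. Put $\kappa_k=\rho_k^{1/3}$ if there is a soft pair, and $\kappa_k=1$ otherwise. By (3.1) and (3.10), for $z,z'\in T_k$ we have $\nabla_z\ell(z)=O(\chi)$ and

$$
\nabla_z\ell(z')-\nabla_z\ell(z)=(\rho_k\Lambda+\kappa_kM)(z'-z)+O(\chi\kappa_k\|z'-z\|). \tag{3.14}
$$

Here $\Lambda$ is diagonal and depends on $z$, $z'$ and $k$. Its stiff entries lie in $[c,C]$, and its other entries are zero. The symmetric matrix $M$ is fixed, and there are two cases.

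i) If there is a soft pair, then $M$ is zero except for the blocks

$$
\begin{pmatrix}\xi_l^2&2\xi_j\xi_l\\2\xi_j\xi_l&\xi_j^2\end{pmatrix}
$$

of the soft pairs. These blocks have negative determinant.

ii) Otherwise, $M$ is $\nabla_z^2f(0)$ plus terms from the single pairs. These terms lie in stiff rows or stiff columns.

In both cases $M$ has a negative direction whose stiff components are zero.

Take two sequences $w_k$ and $w_k'$ as in the statement, and put $\Delta_k=w_k'-w_k$. Let $J_k$ be the mean of the Jacobian of the chart over the segment that joins them. Then $z(w_k')-z(w_k)=J_k\Delta_k$, $J_k=J_*+O(\chi)$ and $J_{k+1}-J_k=O(\chi t_k)$. The Jacobians at the two end points differ from $J_k$ by $O(\|\Delta_k\|)$, and $\nabla_z\ell=O(\chi)$. Hence (3.14) gives

$$
\Delta_{k+1}=(I-t_kB_k)\Delta_k+O(\chi t_k\kappa_k\|\Delta_k\|),\qquad B_k=J_k^T(\rho_k\Lambda+\kappa_kM)J_k. \tag{3.15}
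$$

Write $[z]$ for the stiff part of $z$. Put $Q(\Delta)=\Delta^TJ_*^TMJ_*\Delta$ and $\mathcal N=\{\Delta:[J_*\Delta]=0\}$. Let $\mathcal X\ne\{0\}$ be the negative eigenspace of the restriction of $Q$ to $\mathcal N$. Choose $c_1>0$ with $Q(\Delta)\le-3c_1\|\Delta\|^2$ on $\mathcal X$. Since $Q\ge0$ on $\mathcal N\cap\mathcal X^\perp$, compactness of the unit sphere gives $C_1$ with

$$
Q(\Delta)+C_1\|[J_*\Delta]\|^2\ge-\tfrac14c_1\|\Delta\|^2\quad\text{on }\mathcal X^\perp .
$$

Let $\Pi_k$ be the orthogonal projector onto $J_k^{-1}J_*\mathcal X$, so that $\Pi_{k+1}-\Pi_k=O(\chi t_k)$. Put $p=\Pi_k\Delta_k$, $q=\Delta_k-p$ and $V_k=\|p\|^2-\|q\|^2$. We have $[J_kp]=0$ and $\kappa_k=o(\rho_k)$. Therefore

$$
p^TB_kp\le-2c_1\kappa_k\|p\|^2,\qquad q^TB_kq\ge\tfrac12c\rho_k\|[J_kq]\|^2-\tfrac12c_1\kappa_k\|q\|^2,
$$

$$
\|B_k\Delta_k\|^2\le C\big(\rho_k^2\|[J_kq]\|^2+\kappa_k^2\|\Delta_k\|^2\big).
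$$

Because $B_k$ is symmetric, the mixed terms in $p$ and $q$ cancel when $V_{k+1}$ is expanded by (3.15). This gives

$$
V_{k+1}\ge V_k-2t_k\big(p^TB_kp-q^TB_kq\big)-t_k^2\|B_k\Delta_k\|^2-C\chi t_k\kappa_k\|\Delta_k\|^2 .
$$

Since $t_k\rho_k\to0$ and $\chi$ is small, we conclude that

$$
V_{k+1}\ge V_k+c_1t_k\kappa_k\big(3\|p\|^2-2\|q\|^2\big)\ge(1+2c_1t_k\kappa_k)V_k .
$$

The sequence $V_k$ is bounded and $\sum t_k\kappa_k=\infty$, so $V_{k_0}\le0$. But $V_{k_0}>0$ if $\Delta_{k_0}$ is a nonzero vector of $\mathcal X$. Hence every line parallel to a fixed vector of $\mathcal X$ meets the set at most once. The set is closed, so it is null by Fubini's theorem. ∎

**Theorem 3.3** *Assume $S_1$, let $\psi$ be $\psi_0$ or $\psi_1$, and run Algorithm 2.4 with a prescribed rule. For almost every $\sigma_0>0$ there is a null set of starting points outside which the following holds. Suppose that $w_k$ converges to a feasible point $w_*$ satisfying MPCC-LICQ. Then $w_*$ is weakly stationary. If it is strictly complementary, then it is strongly stationary and its reduced Hessian is positive semidefinite. If in addition that Hessian is nonsingular, then $w_*$ is a strict local minimizer of (1.2).*

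**Proof.** Let $\sigma_0$ be regular. By Lemma 3.8, it is enough for the stationarity claims to show that the runs converging to repelling points start in a null set.

Fix one of the countably many final values $\sigma$. Divide the repelling points into finitely many classes, according to their active components and their soft pairs. By MPCC-LICQ the multipliers, and hence $\xi$, are continuous on each class.

So each repelling point has a neighborhood in its class with the following property. By (3.11), a run that converges to any point of the neighborhood eventually stays in the boxes $T_k$ that Lemma 3.9 attaches to the given point. Countably many of these neighborhoods cover the class. Lemmas 3.9 and 3.3, and a countable union over $k_0$, give the required null set.

For the last claim, the signs of the multipliers and the positive definite reduced Hessian give, at feasible points near $w_*$,

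$$
f(z)-f(0)\ge c\sum_{z_j\text{ constraint}}|z_j|+c\sum_{z_j\text{ free}}z_j^2 .\qquad∎
$$

## 4 Application

We first return to Problem (1.1). Part (a) of the next statement is a standard genericity argument; see [1] and [24].

**Proposition 4.1** *Let the data of (1.1) be $C^\infty$.*

*(a) For almost every $(p,r_u,r_l)$, the problem with data $f_u$, $f_l-p^Ty$, $g_u-r_u$ and $g_l-r_l$ has a KKT form that satisfies MPCC-LICQ at every feasible point.*

*(b) Let $w_*=(x_*,y_*,\lambda_*)$ be strongly stationary and satisfy MPCC-LICQ. Suppose that $f_l$ and $g_l$ are convex in $y$, and that the active gradients $\nabla_yg_{l,i}(x_*,y_*)$ are independent. Then $(x_*,y_*)$ is feasible for (1.1), and all nearby feasible points of (1.1) satisfy*

$$
f_u(x,y)\ge f_u(x_*,y_*)-C\|(x,y)-(x_*,y_*)\|^2 .
$$

**Proof.** (a) Fix a set of components of $\lambda$ to be zero, and fix sets of components of $g_u$ and $g_l$. Apply Sard's theorem to the map formed by $h$ and the chosen components, as a function of the remaining variables. There are finitely many such choices.

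(b) Feasibility follows from convexity. A nearby feasible point of (1.1) has a multiplier $\lambda$ supported on the constraints that are active at $(x_*,y_*)$. By independence, $\|\lambda-\lambda_*\|\le C\|(x,y)-(x_*,y_*)\|$. Strong stationarity gives $d^Tz\ge0$ on the feasible set of (1.2) near $w_*$, and Taylor's formula completes the proof. ∎

Thus, for almost every such perturbation of an analytic bilevel problem, Theorem 3.2 covers all feasible cluster points of the doubling points. Where the follower satisfies the conditions of (b), the leader has no feasible first-order descent direction.

Lemma 3.4 also applies to the relaxation of Scholtes [23]. Let $R(\varepsilon)$ be Problem (1.2) with $a_ib_i=0$ replaced by $a_ib_i\le\varepsilon$. The following theorem removes the strict complementarity assumption of [23] for analytic data.

**Theorem 4.1** *Assume $S_2$. Let $\varepsilon_k\downarrow0$, and let $w_k$ be a KKT point of $R(\varepsilon_k)$ at which the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients. If $w_k\to w_*$ and MPCC-LICQ holds at $w_*$, then $w_*$ is strongly stationary.*

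**Proof.** Pass to a subsequence with a constant active set. For each single pair whose product constraint is active, use $a_ib_i$ as a coordinate in place of $a_i$. The active constraints then fix certain coordinates $v$ at $0$ or $\varepsilon$, and impose $a_ib_i=\varepsilon$ on a set $D$ of biactive pairs.

The multipliers of the first group are, up to sign, partial derivatives of $f$. So they are bounded. The others are

$$
\nu_i=-\frac1{b_i}\frac{\partial f}{\partial a_i}=-\frac1{a_i}\frac{\partial f}{\partial b_i}\ge0 .
$$

If these are also bounded, then the KKT conditions give strong stationarity in the limit, as in Lemma 3.1.

Suppose that they are unbounded. After clearing denominators, the first- and second-order conditions for this active set are semianalytic in $(w,\varepsilon)$. As in Theorem 3.1, curve selection gives an analytic arc of such points along which $\sum_D\nu_i\to\infty$. Name the members of each pair in $D$ so that $a_i\le b_i$. Then Lemma 3.4 applies with $\Gamma=\varepsilon\sum_D\nu_i$.

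The curve $\zeta_\tau$ preserves all active constraints. Hence $\varphi_\tau'(0)=0$ and $\varphi_\tau''(0)\ge0$, which contradicts Lemma 3.4. ∎

The following problems show the role of the assumptions.

**Problem 1** *(Strict complementarity can fail stably).* Let $f_u=x$, and let the follower minimize $y$ subject to $y\ge x$ and $y\ge-x$. Then $h=1-\lambda_1-\lambda_2$, $b_1=y-x$ and $b_2=y+x$. At $x=y=0$ and $\lambda=(0,1)$, MPCC-LICQ holds and the first pair is biactive. Since $f_u=(b_2-b_1)/2$, we have $\alpha_1=0$ and $\beta_1=-\frac12$. The point is M-stationary but not strongly stationary.

This persists under all small $C^2$ perturbations of the bilevel data. The regular system $h=a_1=b_1=b_2=0$ keeps a nearby solution, and $\nabla f_u$ remains a combination of $\nabla b_1$ and $\nabla b_2$ alone. So a guarantee of M-stationarity cannot exclude this point, even generically. Theorems 3.1 and 3.2 do exclude it.

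**Problem 2** *(Accuracy and analyticity in Theorem 3.1).* Let $f_u=x-y+\phi(y)$, and let the follower minimize $\frac12(y-x)^2$ over $y\ge0$. In the linear coordinates $h=y-x-\lambda$, $a=\lambda$ and $b=y$, we have $f=-h-a+\phi(b)$. The origin satisfies MPCC-LICQ and has $\alpha=-1$, so it is not strongly stationary.

First take $\phi(b)=b^m$ with $m\ge4$, and consider the points

$$
h=\rho^{-1},\qquad b=\rho^{-1/(m+1)},\qquad a=b^{m-1},
$$

which tend to the origin. There $\partial\ell/\partial h=\partial\ell/\partial a=0$ and $\partial\ell/\partial b=mb^{m-1}+b^{m-2}$. The Hessian in $(a,b)$ is

$$
\rho\begin{pmatrix}b\\2a\end{pmatrix}\begin{pmatrix}b\\2a\end{pmatrix}^T+\begin{pmatrix}0&0\\0&\phi''(b)-3\rho a^2\end{pmatrix}\succeq-3b^{m-3}I .
$$

So (3.6) holds with $\rho^{-(m-3)/(m+1)}$ in place of $1/\rho$. Since $m$ is arbitrary, no exponent below one is sufficient, even for polynomial data.

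Next take the $C^\infty$ function $\phi(b)=e^{-1/b^2}\sin^2(1/b)$. The points $(0,0,1/(j\pi))$, $j\ge1$, are strict local minimizers of (1.2). Minimizing $\ell$ over small closed balls shows that each of them is a limit of local minimizers of $\ell(\cdot;\rho)$ as $\rho\to\infty$. A diagonal sequence of exact local minimizers then converges to the origin. So $S_2$ cannot be omitted.

**Problem 3** *(Strict complementarity in Theorem 3.3).* This MPCC is a variant of an example in [16]. Minimize $-a+b^2$ over $(a,b)\in\mathbb R^2$ subject to $a,b\ge0$ and $ab=0$. The origin is not strongly stationary.

Put $n=k+n_0$ with $n_0$ large, and take $\rho_k=n^{1/2}$, $\theta_k=1/n$ and $\sigma_0=\sigma\in[\frac1{100},\frac1{50}]$. In the region

$$
0<a\le2n^{-1/3},\qquad n^{-1/12}\le b\le1, \tag{4.1}
$$

every step is accepted, and the next point satisfies

$$
0<a^+=(1-t_k\rho_kb^2)a+t_k\le2n^{-1/3}-\sigma/n\le2(n+1)^{-1/3},
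$$

$$
(n+1)^{-1/12}\le(1-3\sigma/n)b\le b^+=(1-2t_k-t_k\rho_ka^2)b\le(1-2\sigma/n)b .
$$

Thus (4.1) is preserved, and the iterates converge to the origin for an open set of pairs $(w_0,\sigma_0)$. So Theorem 3.3 needs strict complementarity, and the waiting rule in Theorem 3.2 cannot be replaced by an arbitrary prescribed rule.

## 5 Conclusions

For analytic problems, the quadratic penalty of the KKT form has no spurious second-order limits at feasible points that satisfy MPCC-LICQ. Accuracy $O(1/\rho)$ in the subproblems gives bounded multipliers and strong stationarity, without strict complementarity. A gradient method with the waiting rule inherits this conclusion from almost every starting point. With power-law parameters, the conclusion holds almost always at strictly complementary limits.

Several matters are not settled here. The waiting rule is very slow, and no complexity bound is claimed for it. The almost-everywhere results concern gradient steps, not the conjugate gradient steps of [9]. Unbounded runs and infeasible stationary points of the constraint violation are not excluded. Finally, when the follower is nonconvex or its multiplier is not unique, a strongly stationary point of (1.2) need not be stationary for (1.1); see [7].
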